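\documentclass[11pt]{article}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{The Moment Hierarchy of Rademacher Sums}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the first $k$ even moments of a Rademacher sum $S$ are prescribed.
For every $k$, every number of summands, and every function $\Phi$ with convex
$2k$-th derivative, we determine the largest and smallest values of
$\E\Phi(S)$. The extremizers do not depend on $\Phi$, and their nonzero
coefficients have at most $k$ magnitudes. When the number of summands is
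unrestricted, the supremum is given by a finite Rademacher sum plus a Gaussian.
The cases $k=1,2$ are results of Eaton, of Bara\'nski, Murawski, Nayar, and
Oleszkiewicz, and of Gao and Qian. For $\Phi=|\cdot|^p$ the convexity
hypothesis holds when $p\ge2k+1$, and we also decide whether the dimension-free
bound extends to $2k<p<2k+1$. For $k=1$ it does, by Haagerup's theorem. We
prove that it does for $k=2$, and that it fails for every such $p$ when
$k\ge3$.
\end{abstract}

\section{Introduction}

Let $\eps_0,\eps_1,\ldots$ be independent symmetric signs and let $G$ be an
independent standard Gaussian variable. The law of $\sum_i a_i\eps_i$ depends
only on the squares $x_i=a_i^2$. For $x\in[0,\infty)^N$, write
\[
S_x=\sum_{i}\sqrt{x_i}\,\eps_i,
\qquad q_j(x)=\sum_i x_i^j .
\]
The cumulant of order $2j$ of $S_x$ is a nonzero constant times $q_j(x)$.
Prescribing $\E S_x^2,\ldots,\E S_x^{2k}$ is therefore the same as prescribing
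$q_1,\ldots,q_k$.

When only the variance is prescribed, the extremal problem for higher moments is
classical. For $p\ge3$, the Schur comparison of Eaton \cite{Eaton} and
Komorowski \cite{Komorowski} shows that $\E|S_x|^p$ is largest when all
coefficients are equal. In the limit of many summands this gives the sharp
Khintchine inequality $\E|S_x|^p\le\E|\sqrt{q_1}\,G|^p$. The comparison needs a
convex second derivative and so stops at $p=3$. Haagerup \cite{Haagerup} showed
by Fourier analysis that the Gaussian bound nevertheless holds for $2<p<3$.

The problem with two prescribed moments is recent. Bara\'nski, Murawski, Nayar,
and Oleszkiewicz \cite[Lemma 8]{BMNO} found both extremizers for even test
functions with convex fourth derivative, using a change of variables special to
three coefficients. Gao and Qian \cite[Theorem 1.2]{GQ} deduced the exact
envelope
\begin{equation}\label{eq:GQ}
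\E|S_x|^p\le\E\Bigl|q_2^{1/4}\eps_0+\bigl(q_1-q_2^{1/2}\bigr)^{1/2}G\Bigr|^p,
\qquad p\ge5 .
\end{equation}
For $4<p<5$ they proved a weaker bound, affine in $q_2$ when $q_1=1$.

These results suggest two questions. Are the Gaussian and the law in
\eqref{eq:GQ} the first two members of an infinite sequence of extremal laws,
one for each number of prescribed moments? If so, which members remain extremal
below the convexity threshold, as the Gaussian does? We answer both.

\subsection{Main results}

Let $\mathcal F_k$ be the class of $\Phi\in C^{2k}(\R)$ such that
$\Phi^{(2k)}$ is convex. It contains $|u|^p$ for $p\ge2k+1$, the exponentials
$e^{tu}$, and the functions $(u-t)_+^{2k+1}$. For $x\in[0,\infty)^N$, put
\[
\mathcal A_k(x)=\{x'\in[0,\infty)^N:\ q_j(x')=q_j(x)\text{ for }1\le j\le k\}.
\]

List the entries of a vector in nondecreasing order. Call the vector
\emph{$k$-upper} if the list can be cut into at most $k$ constant blocks, of
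which the second, fourth, \dots\ have one entry each. Call it \emph{$k$-lower}
if the list of its positive entries can be cut into at most $k$ constant
blocks, of which the first, third, \dots\ have one entry each. Adjacent blocks
may have the same value. For example, with $a\le b\le c$,
\[
(a,\ldots,a,b,c,\ldots,c)\ \text{ is $3$-upper},\qquad
(0,\ldots,0,a,b,\ldots,b,c)\ \text{ is $3$-lower}.
\]

\begin{theorem}[Extremal principle of order $k$]\label{thm:finite}
Let $k,N\ge1$ and $x\in[0,\infty)^N$. Up to permutations, $\mathcal A_k(x)$
contains exactly one $k$-upper vector $x^+$ and exactly one $k$-lower vector
$x^-$. For every $\Phi\in\mathcal F_k$,
\begin{equation}\label{eq:finite}
\E\Phi(S_{x^-})\le\E\Phi(S_x)\le\E\Phi(S_{x^+}).
\end{equation}
If $\Phi^{(2k)}$ is strictly convex, equality on either side forces $x$ to be a
permutation of the corresponding vector.
\end{theorem}

In particular, for $p\ge2k+1$, any upper or lower bound for $\E|S_x|^p$ in
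terms of the first $k$ even moments need only be checked on vectors with at
most $k$ distinct nonzero entries.

Appending zeros to $x$ merely appends zeros to $x^-$, so the lower bound in
\eqref{eq:finite} is dimension-free. The upper bound depends on $N$, and a
Gaussian part can appear in the limit.

\begin{theorem}[Dimension-free envelope]\label{thm:envelope}
Let $k\ge1$ and $S=S_x$. Up to permutations, there is exactly one
$(k-1)$-lower vector $y$ with positive entries, possibly empty, such that
$q_j(y)=q_j(x)$ for $2\le j\le k$. It satisfies $q_1(y)\le q_1(x)$. Put
\[
Y_k(S)=S_y+\sqrt{q_1(x)-q_1(y)}\;G .
\]
For every $\Phi\in\mathcal F_k$ of at most exponential growth,
\[
\sup_{S'}\E\Phi(S')=\E\Phi(Y_k(S)),
\]
where $S'$ runs over all finite Rademacher sums with the same first $k$ even
moments as $S$.
\end{theorem}

Here $Y_1$ is Gaussian and $Y_2$ is the variable in \eqref{eq:GQ}. The next
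law $Y_3$ is written out in Corollary~\ref{cor:three}. The last theorem shows
that Haagerup's extension occurs at exactly two orders.

\begin{theorem}[Exact range of exponents]\label{thm:range}
Let $k\ge1$ and let $p>2k$ be real. The inequality
\begin{equation}\label{eq:range}
\E|S|^p\le\E|Y_k(S)|^p
\end{equation}
holds for every finite Rademacher sum $S$ if and only if $k\le2$ or
$p\ge2k+1$. In these cases the right-hand side is the exact supremum given the
first $k$ even moments.
\end{theorem}

Thus \eqref{eq:GQ} holds for all $p\ge4$. By \cite[Lemma 3.3]{GQ}, this
strictly improves the affine bound of \cite[Theorem 1.1]{GQ} for $4<p<5$,
unless $S$ has only one nonzero coefficient.

Alternating multiplicity patterns are well known for \emph{additive}
functionals $\sum_i f(x_i)$ under power-sum constraints; see Ursell
\cite{Ursell}, Kostov \cite{Kostov}, Brady \cite{Brady}, and \cite{ABDR}. That
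theory applies to $\log\E e^{tS_x}$, but $\E\Phi(S_x)$ is not additive. The new
contributions are:
\begin{enumerate}
\item a monotonicity formula for $\E\Phi(S_x)$ with an explicit positive
kernel, valid at every order;
\item Theorems~\ref{thm:finite} and~\ref{thm:envelope} for all $k\ge3$;
\item the envelope \eqref{eq:GQ} for $4<p<5$;
\item counterexamples to \eqref{eq:range} for all $k\ge3$ and $2k<p<2k+1$.
\end{enumerate}

\subsection{Proof architecture}

Section~\ref{sec:kernel} shows that $\E\Phi(S_x)$ increases with the product of
any $k+1$ squared coefficients when their other elementary symmetric functions
are fixed. It starts from the Hadamard product of $\cosh$, a tool used for even
moments in \cite{Newman,HNT}. Section~\ref{sec:envelopes} deduces
Theorems~\ref{thm:finite} and~\ref{thm:envelope}. Its combinatorial steps adapt
those of \cite[Section 5]{Brady} to the half-line. Sections~\ref{sec:two}
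and~\ref{sec:failure} prove the two parts of Theorem~\ref{thm:range} from the
Fourier representation of moments used by Haagerup. The appendix contains the
scalar estimates.

\subsection{Statement of AI use}

This paper was written by an AI system. No proof relies on a computer
calculation.

\section{A monotonicity formula of arbitrary order}\label{sec:kernel}

Throughout, $\lambda_m=(m+\frac12)\pi$ for $m\ge0$. We use the expansions
\begin{equation}\label{eq:classical}
\cosh z=\prod_m\Bigl(1+\frac{z^2}{\lambda_m^2}\Bigr),\qquad
\frac{\tan t}{2t}=\sum_m\frac1{\lambda_m^2-t^2},\qquad
\sum_m\lambda_m^{-2}=\frac12 .
\end{equation}
Since $\cos\lambda_m=0$, direct integration gives
\begin{equation}\label{eq:factor}
\frac{\cosh z}{\lambda_m^2+z^2}
=\int_{-1}^1e^{zv}\,\frac{\sin(\lambda_m(1-|v|))}{2\lambda_m}\dd v,
\qquad z\in\mathbb C .
\end{equation}

\subsection{A positive kernel}

For $k\ge1$ and $v=(v_0,\ldots,v_k)\in[-1,1]^{k+1}$, define
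\[
w_k(v)=\sum_{m\ge0}\prod_{i=0}^k\frac{\sin(\lambda_m(1-|v_i|))}{2\lambda_m}.
\]
The series converges uniformly, so $w_k$ is continuous and vanishes on the
boundary of the cube. All terms but the first change sign.

\begin{lemma}\label{lem:positive}
The function $w_k$ is positive on $(-1,1)^{k+1}$.
\end{lemma}

\begin{proof}
Put $f_m(\theta)=\sin(\lambda_m\theta)/\lambda_m$ and
$F_k(\theta_0,\ldots,\theta_k)=\sum_m\prod_i f_m(\theta_i)$. We show by
induction that $F_k>0$ on $(0,2)^{k+1}$. The series $F_0$ is the Fourier series
of a square wave. It equals $1/2$ on $(0,2)$ and has uniformly bounded partial
sums.

Let $k\ge1$. Since $f_m(2-\theta)=f_m(\theta)$, we may assume
$\theta_0,\theta_1\in(0,1]$. The product formula for sines reads
\[
f_m(\theta_0)f_m(\theta_1)
=\frac12\int_{|\theta_0-\theta_1|}^{\theta_0+\theta_1}f_m(\theta)\dd\theta .
\]
By bounded convergence,
\[
F_k(\theta_0,\ldots,\theta_k)
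=\frac12\int_{|\theta_0-\theta_1|}^{\theta_0+\theta_1}
F_{k-1}(\theta,\theta_2,\ldots,\theta_k)\dd\theta .
\]
The interval of integration is a nondegenerate subinterval of $[0,2]$, so the
integral is positive.
\end{proof}

\subsection{Varying the product of the squared coefficients}

Write $e_j$ for the $j$-th elementary symmetric function.

\begin{proposition}[Monotonicity formula]\label{prop:formula}
Let $\rho_0<\rho_1$, and let $x(\rho)\in[0,\infty)^{k+1}$,
$\rho_0\le\rho\le\rho_1$, be a continuous path on which $e_1,\ldots,e_k$ are
constant and $e_{k+1}=\rho$. For $\Phi\in C^{2k+2}(\R)$,
\begin{equation}\label{eq:formula}
\E\Phi(S_{x(\rho_1)})-\E\Phi(S_{x(\rho_0)})
=\int_{\rho_0}^{\rho_1}\!\!\int_{[-1,1]^{k+1}}
\Phi^{(2k+2)}\Bigl(\sum_{i=0}^k\sqrt{x_i(\rho)}\,v_i\Bigr)w_k(v)\dd v\dd\rho .
\end{equation}
The left-hand side is nonnegative for every $\Phi\in\mathcal F_k$, and positive
if $\Phi^{(2k)}$ is strictly convex.
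\end{proposition}

\begin{proof}
Let
\[
P_\rho(u)=\prod_{i=0}^k(1+x_i(\rho)u)=1+e_1u+\cdots+e_ku^k+\rho u^{k+1}.
\]
By \eqref{eq:classical},
$\E e^{zS_{x(\rho)}}=\prod_mP_\rho(z^2/\lambda_m^2)$. For real $z$, logarithmic
differentiation and \eqref{eq:factor} give
\begin{align*}
\partial_\rho\E e^{zS_{x(\rho)}}
&=\E e^{zS_{x(\rho)}}\sum_m\frac{(z/\lambda_m)^{2k+2}}{P_\rho(z^2/\lambda_m^2)}
=z^{2k+2}\sum_m\prod_{i=0}^k\frac{\cosh(\sqrt{x_i}\,z)}{\lambda_m^2+x_iz^2}\\
&=z^{2k+2}\int e^{z\sum_i\sqrt{x_i}\,v_i}\,w_k(v)\dd v .
\end{align*}
This proves \eqref{eq:formula} for exponentials. Differentiation at $z=0$ gives
it for polynomials, and approximation in $C^{2k+2}$ on a compact interval gives
it in general.

Order the coordinates so that $x_k(\rho)$ is the largest; then
$x_k(\rho)\ge e_1/(k+1)>0$. Replacing the variable $v_k$ by
$u=\sum_i\sqrt{x_i}\,v_i$ turns the right-hand side of \eqref{eq:formula} into
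$\int K(u)\Phi^{(2k+2)}(u)\dd u$, where $K$ is continuous and compactly
supported. By Lemma~\ref{lem:positive}, $K\ge0$ and $K\not\equiv0$. For
$\Phi\in\mathcal F_k$, mollification shows that the left-hand side is the
integral of $K$ against the nonnegative measure $(\Phi^{(2k)})''$. Under strict
convexity this measure charges every open interval.
\end{proof}

\section{The exact envelopes}\label{sec:envelopes}

\subsection{Chains}

Consider subsequences $y_0,y_1,\ldots$ of the nondecreasing list of entries of
$x$. Call such a subsequence
\begin{align*}
&\text{a \emph{raising chain} if}&y_0<y_1\le y_2<y_3\le\cdots,\\
&\text{a \emph{lowering chain} if}&0<y_0\le y_1<y_2\le y_3<\cdots.
\end{align*}
Its length is its number of terms.

\begin{lemma}\label{lem:chains}
A vector is $k$-upper if and only if it has no raising chain of length $k+1$.
It is $k$-lower if and only if it has no lowering chain of length $k+1$.
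\end{lemma}

\begin{proof}
In a $k$-upper vector, the term $y_j$ of a raising chain lies in block $j+1$ or
later. This follows by induction: a strict inequality forces a later block, and
$y_{2i}$ comes after $y_{2i-1}$, which lies in the one-entry block $2i$ or
later. So the chain has length at most $k$.

Conversely, cut the list from the left, making the odd-numbered blocks as long
as possible and giving each even-numbered block one entry. The first entries of
the blocks form a raising chain. If there is no such chain of length $k+1$,
there are at most $k$ blocks. The second assertion is proved in the same way,
with zeros discarded and parities exchanged.
\end{proof}

\begin{lemma}\label{lem:move}
Let $\Phi^{(2k)}$ be strictly convex. If $x$ has a raising chain of length
$k+1$, then $\E\Phi(S_{x'})>\E\Phi(S_x)$ for some $x'\in\mathcal A_k(x)$. If it
has a lowering chain of that length, the reverse inequality holds for some
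$x'\in\mathcal A_k(x)$.
\end{lemma}

\begin{proof}
Let $y_0,\ldots,y_k$ be the chain and $Q(z)=\prod_i(y_i-z)$. All roots of $Q$
have multiplicity at most two. For a raising chain, each double root has an odd
number of roots to its left, so $Q\le0$ near it. Hence $Q+\eta$ has only real
roots for all small $\eta>0$. They are positive, because $Q+\eta>0$ on
$(-\infty,0]$. For a lowering chain, $Q\ge0$ near each double root and $y_0>0$,
so $Q-\eta$ has only positive real roots for small $\eta$.

Replace the chain by these roots. This changes its $e_{k+1}$ by $\pm\eta$ and
preserves its $e_1,\ldots,e_k$. By Newton's identities it preserves
$q_1,\ldots,q_k$. Condition on the other signs and apply
Proposition~\ref{prop:formula} to the resulting translate of $\Phi$.
\end{proof}

\begin{lemma}[Uniqueness]\label{lem:unique}
Up to permutations, the following hold.
\begin{enumerate}
\item[(i)] The positive entries of an $\ell$-lower vector are determined by any
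$\ell$ consecutive power sums $q_{j+1},\ldots,q_{j+\ell}$, where $j\ge0$.
\item[(ii)] An $\ell$-upper vector of a given dimension is determined by
$q_1,\ldots,q_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $x,x'$ violate one of the assertions. The step function
\[
D(t)=\#\{i:x_i>t\}-\#\{i:x_i'>t\},\qquad t>0,
\]
is not identically zero, and
$n\int_0^\infty t^{n-1}D(t)\dd t=q_n(x)-q_n(x')$. Thus $D$ is orthogonal to
$\ell$ consecutive powers of $t$. It must change sign at least $\ell$ times,
since otherwise some combination of those powers would have the sign of $D$
almost everywhere on $\{D\ne0\}$. Choose $0<t_0<\cdots<t_\ell$ at which its
signs alternate.

If $D(t_i)>0>D(t_{i+1})$, then $x$ has at least two entries in
$(t_i,t_{i+1}]$. If $D(t_\ell)>0$, it has an entry above $t_\ell$. In case (i),
exchange $x$ and $x'$ if necessary so that $D(t_0)>0$. These entries then form
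a lowering chain of length $\ell+1$. In case (ii), arrange that $D(t_0)<0$.
Since the dimensions agree, $x$ also has an entry in $[0,t_0]$, and we obtain a
raising chain of length $\ell+1$. Both conclusions contradict
Lemma~\ref{lem:chains}.
\end{proof}

\subsection{Extremizers in fixed dimension}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
First let $\Phi^{(2k)}$ be strictly convex. The continuous function
$x'\mapsto\E\Phi(S_{x'})$ attains its extrema on the compact set
$\mathcal A_k(x)$. By Lemmas~\ref{lem:chains} and~\ref{lem:move}, every
maximizer is $k$-upper and every minimizer is $k$-lower. Such vectors therefore
exist, and Lemma~\ref{lem:unique} shows that they are unique. This proves
\eqref{eq:finite} and the equality statement in this case. For general
$\Phi\in\mathcal F_k$, apply the result to $\Phi(u)+\eta u^{2k+2}$ and let
$\eta\downarrow0$.
\end{proof}

\subsection{The limit of many summands}

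\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Write $q_j=q_j(x)$. Pad $x$ with zeros to dimension $N$, and let $x^{(N)}$ be
the corresponding $k$-upper vector, now in nonincreasing order. Then
$x^{(N)}_i\le q_1/i$. Let $y$ be a coordinatewise limit along a subsequence. It
takes at most $k$ values and satisfies $y_i\le q_1/i$, so it has finitely many
positive entries. Dominated convergence gives $q_j(y)=q_j$ for $2\le j\le k$,
and Fatou's lemma gives $q_1(y)\le q_1$.

Suppose that $y$ has a lowering chain of length $k$. Take the entries of
$x^{(N)}$ in the same positions, and put before them its smallest entry, which
is at most $q_1/N$. For large $N$ in the subsequence this is a raising chain of
length $k+1$, which is impossible. So $y$ is $(k-1)$-lower. It is unique by
Lemma~\ref{lem:unique}(i), and hence the whole sequence converges to $y$.

Outside the support of $y$, the largest entry of $x^{(N)}$ tends to zero and
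the sum of the entries tends to $q_1-q_1(y)$. The central limit theorem shows
that $S_{x^{(N)}}\to Y_k(S)$ in law. The bound
$\E e^{tS_{x^{(N)}}}\le e^{q_1t^2/2}$ gives uniform integrability, so
\begin{equation}\label{eq:limit}
\E\Phi(S_{x^{(N)}})\longrightarrow\E\Phi(Y_k(S))
\end{equation}
for every continuous $\Phi$ of at most exponential growth. If also
$\Phi\in\mathcal F_k$, then every admissible $S'$ satisfies
$\E\Phi(S')\le\E\Phi(S_{x^{(N)}})$ for large $N$, by Theorem~\ref{thm:finite}.
Since $S_{x^{(N)}}$ is itself admissible, the theorem follows.
\end{proof}

\begin{corollary}[Three prescribed moments]\label{cor:three}
Let $S\ne0$ and $m=\lfloor q_2^3/q_3^2\rfloor$. There are unique $b>c\ge0$ with
$mb^4+c^4=q_2$ and $mb^6+c^6=q_3$. For $p\ge7$, the sharp bound is
\[
\E|S|^p\le
\E\Bigl|b(\eps_1+\cdots+\eps_m)+c\,\eps_0+\sqrt{q_1-mb^2-c^2}\,G\Bigr|^p .
\]
\end{corollary}

\begin{proof}
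Apart from zeros, the nonzero $2$-lower vectors consist of $m\ge1$ entries
$b^2$ and one entry $c^2=tb^2$ with $0\le t<1$. For such a vector,
$q_2^3/q_3^2=(m+t^2)^3/(m+t^3)^2$. This increases strictly from $m$ to $m+1$ on
$[0,1]$, which identifies $m$. Apply Theorem~\ref{thm:envelope} with $k=3$.
\end{proof}

\section{The envelope of order two for \texorpdfstring{$4<p<5$}{4<p<5}}
\label{sec:two}

Write $\varphi_X$ for the characteristic function of $X$. Let $k\ge0$ and
$2k<p<2k+2$. If $X,X'$ are symmetric, have finite $p$-th moments, and share
their first $k$ even moments, then
\begin{equation}\label{eq:fourier}
\E|X|^p-\E|X'|^p
=(-1)^{k+1}C_p\int_0^\infty\frac{\varphi_X(t)-\varphi_{X'}(t)}{t^{p+1}}\dd t,
\qquad C_p>0 .
\end{equation}
This follows by scaling and Tonelli's theorem, because the cosine minus its
Taylor polynomial of degree $2k$ has the sign $(-1)^{k+1}$.

\begin{proposition}\label{prop:two}
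If $4<p<5$ and $S$ has at least two nonzero coefficients, then
$\E|S|^p<\E|Y_2(S)|^p$.
\end{proposition}

For the proof, scale the largest coefficient to $1$ and write
\[
S=\eps_0+\sum_{i=1}^nb_i\eps_i,\qquad 0<b_1\le\cdots\le b_n\le1 .
\]
Put $Y=Y_2(S)$ and
\[
r=\sum_ib_i^2,\qquad\delta=\sum_ib_i^4,\qquad
\alpha=r+0.29-0.15\,b_n^4,\qquad s=p-4\in(0,1).
\]

\subsection{Reduction to moments of order \texorpdfstring{$p-4$}{p-4}}

We use four auxiliary variables, independent of each other, of the signs, and
of $G$. The variable $V$ has density $\frac34(1-v^2)$ on $[-1,1]$, $U$ is
uniform on $[1,1+\delta]$, $\tau$ has density $2\tau$ on $[0,1]$, and
$\mathbb P(I=i)=b_i^4/\delta$. Set
\begin{gather*}
Z=U^{1/4}V+\bigl(1+r-U^{1/2}\bigr)^{1/2}G,\\
W=\sqrt\tau\Bigl(b_IV+\sum_{i\ne I}b_i\eps_i\Bigr)+\sqrt{(1-\tau)r}\,G,
\qquad X=\eps_0+W .
\end{gather*}

\begin{lemma}\label{lem:reduction}
The difference $\E|Y|^p-\E|S|^p$ is a positive multiple of $\E|X|^s-\E|Z|^s$.
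\end{lemma}

\begin{proof}
Let $\psi(y)=e^{y^2/2}\cos y$. Since
$\varphi_V(y)=3(\sin y-y\cos y)/y^3$,
\begin{equation}\label{eq:psi}
-\partial_u\psi(u^{1/4}t)=\frac{t^4}{12}\,\varphi_V(u^{1/4}t)\,e^{\sqrt u\,t^2/2}.
\end{equation}
Integrating over $1\le u\le1+\delta$ and multiplying by $e^{-(1+r)t^2/2}$ gives
\[
e^{-rt^2/2}\cos t-\varphi_Y(t)=\frac{\delta t^4}{12}\varphi_Z(t).
\]
Similarly, integrating the derivative of
$\tau\mapsto e^{-rt^2/2}\prod_i\psi(\sqrt\tau\,b_it)$ over $[0,1]$ gives
\begin{equation}\label{eq:W}
e^{-rt^2/2}-\prod_i\cos(b_it)=\frac{\delta t^4}{12}\varphi_W(t).
\end{equation}
Hence $\varphi_S-\varphi_Y=\frac{\delta t^4}{12}(\varphi_Z-\varphi_X)$. Apply
\eqref{eq:fourier} at the exponents $p$ and $s$.
\end{proof}

We will place $\E|\sqrt\alpha\,G|^s$ between the two moments of order $s$.

\begin{lemma}\label{lem:Z}
We have $\E|Z|^s\le\E|\sqrt\alpha\,G|^s$.
\end{lemma}

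\begin{proof}
Let $\gamma=8/(9\pi)<0.29$, so that $\sqrt\gamma\,G$ has density
$\frac34e^{-v^2/(2\gamma)}$. The function $1-v^2-e^{-v^2/(2\gamma)}$ is concave
in $v^2$ and vanishes at zero. The two densities therefore cross once on
$(0,\infty)$, and $|V|$ is stochastically smaller than $|\sqrt\gamma\,G|$.
Since $\E|y+\sigma G|^s$ is nondecreasing in $|y|$, replacing $V$ by an
independent copy of $\sqrt\gamma\,G$ does not decrease $\E|Z|^s$. Jensen's
inequality then gives
\[
\E|Z|^s\le\E|G|^s\,\bigl(1+r-(1-\gamma)\E\sqrt U\bigr)^{s/2}.
\]
The function $\E\sqrt U=\int_0^1\sqrt{1+\theta\delta}\dd\theta$ is concave and
increasing in $\delta$. It equals $1$ at $\delta=0$ and
$\frac23(2\sqrt2-1)>1.218$ at $\delta=1$. As $\delta\ge b_n^4$, we get
$(1-\gamma)\E\sqrt U\ge0.71(1+0.218\,b_n^4)\ge0.71+0.15\,b_n^4$.
\end{proof}

It remains to prove
\begin{equation}\label{eq:goal}
\E|X|^s>\E|\sqrt\alpha\,G|^s .
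\end{equation}

\subsection{One dominant coefficient}

\begin{lemma}\label{lem:small}
Inequality \eqref{eq:goal} holds when $r\le1/8$.
\end{lemma}

\begin{proof}
Given $\tau$ and $I$, write $W=W'+\sigma G$, where $\sigma^2=(1-\tau)r$ and
$\E e^{\theta W'}\le e^{\theta^2\tau r/2}$. Use
$e^{-z^2/(2\sigma^2)}\le e^{-\theta z+\theta^2\sigma^2/2}$ with $z=y-W'$ and
$\theta=y/r$. It shows that the conditional density of $W$ at $y$ is at most
$(2\pi\sigma^2)^{-1/2}e^{-y^2/(2r)}$. Since $\E(1-\tau)^{-1/2}=8/3$, the
density of $|W|$ at any $y\ge3/4$ is at most
\[
\frac{16}3\,\frac{e^{-9/(32r)}}{\sqrt{2\pi r}}
\le\frac{32}{3\sqrt\pi}\,e^{-9/4}<\frac23 .
\]
For $y\ge0$ we have $|1-y^2|\ge\frac7{16}\min\{1,4|1-y|\}$. The function
$-\log\min\{1,4|1-y|\}$ is supported on $[3/4,5/4]$ and has integral $1/2$.
Thus
\[
\E\log X^2=\E\log|1-W^2|\ge\log\frac7{16}-\frac13>\log0.3 .
\]
By Jensen's inequality, $\E|X|^s>0.3^{s/2}$. On the other hand,
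$\E|\sqrt\alpha\,G|^s\le(2\alpha/\pi)^{s/2}$, and $\alpha\le0.415$ gives
$2\alpha/\pi<0.3$.
\end{proof}

\subsection{Three frequency ranges}

For larger $r$ we compare characteristic functions. Write $h=t^2/2$ and put
\[
A=r+0.84,\qquad B=r+1.39,\qquad g(t)=h\bigl(1.1\,e^{-Ah}-0.8\,e^{-Bh}\bigr)\ge0 .
\]
Let $\varphi_X^+=\max\{\varphi_X,0\}$.

\begin{lemma}[Low frequencies]\label{lem:gain}
For all $t>0$,
\[
e^{-\alpha h}-\varphi_X(t)\ge g(t)-\varphi_X^+(t)\mathbf 1_{\{t>\pi/2\}} .
\]
\end{lemma}

\begin{proof}
Let $t\le\pi/2$. Since $0\le\psi(b_it)\le1$, we have
$1-\prod_i\psi(b_it)\le\sum_i(1-\psi(b_it))$. By \eqref{eq:W} and
Lemma~\ref{lem:scalar}(i), $\varphi_W(t)\le e^{-(r-0.56b_n^2)h}$ and
\[
\varphi_X(t)\le(1+0.8h)e^{-(r+1.8-0.56b_n^2)h}\le(1+0.8h)e^{-(\alpha+1.1)h}.
\]
The last step uses $1.51-0.56u+0.15u^2\ge1.1$ on $[0,1]$. For every $t>0$, the
inequalities $1-e^{-1.1h}\ge1.1he^{-0.55h}$ and $\alpha\le r+0.29$ give
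\[
e^{-\alpha h}-(1+0.8h)e^{-(\alpha+1.1)h}\ge g(t).
\]
This proves the claim for $t\le\pi/2$. It also gives $e^{-\alpha h}\ge g(t)$,
which suffices for $t>\pi/2$.
\end{proof}

In the next two proofs we use the following fact. If $f$ is convex on an
interval between consecutive zeros of the cosine, then on that interval
\begin{equation}\label{eq:arch}
\int|\cos t|\,f(t)\dd t\le\frac2\pi\int f(t)\dd t .
\end{equation}
To see this, symmetrize $f$ about the midpoint and apply Chebyshev's integral
inequality.

\begin{lemma}[Middle frequencies]\label{lem:middle}
If $\pi/2\le t\le3\pi/2$ and $rt^2\le\pi^2/2$, then $\varphi_X(t)\le0$.
Moreover,
\[
\int_{\pi/2}^{3\pi/2}\varphi_X^+(t)\frac{\dd t}t
\le\min\Bigl\{0.071,\ \frac{0.107}r\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $t\in[\pi/2,3\pi/2]$ and put $y_i=b_it\le t$. By \eqref{eq:W},
\[
\varphi_X(t)=\frac{12|\cos t|}{\sum_iy_i^4}
\Bigl(\prod_i\cos y_i-e^{-rt^2/2}\Bigr).
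\]
Let $\mathcal N=\{i:y_i>\pi/2\}$ and $m=|\mathcal N|$. We have $\cos y_i\le0$
for $i\in\mathcal N$, and $0\le\cos y_i\le e^{-y_i^2/2}$ otherwise. Hence
$\varphi_X(t)\le0$ when $m\le1$. This covers the case $rt^2\le\pi^2/2$.

Let $m\ge2$. Write $\bar y$ for the geometric mean of the $y_i$ with
$i\in\mathcal N$, and put
\[
\Pi=\prod_{\mathcal N}|\cos y_i|,\qquad u=\sum_{\mathcal N}y_i^2,\qquad
u'=rt^2-u,\qquad z=\sum_{\mathcal N}y_i^4 .
\]
Then $\varphi_X(t)\le12|\cos t|\,\Pi e^{-u'/2}/z$. We have $\Pi\le\Pi^{2/m}$,
$z\ge2\bar y^4$, and $z\ge u^2/m\ge u\bar y^2$. Also
$e^{-u'/2}\le u/(u+u')$, because $u\ge2$. With
$\kappa(t)=\min\{1-\pi/(2t),\,0.34\}$, Lemma~\ref{lem:scalar}(ii) yields
\begin{align*}
\varphi_X(t)&\le6|\cos t|\,\frac{\Pi^{2/m}}{\bar y^4}\le6(0.13)^2|\cos t|,\\
\varphi_X(t)&\le\frac{12|\cos t|}{rt^2}\,\frac{\Pi^{2/m}}{\bar y^2}
\le\frac{12|\cos t|\,\kappa(t)^2}{rt^2}.
\end{align*}
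By \eqref{eq:arch}, the first estimate bounds the integral by
$6(0.13)^2\frac2\pi\log3<0.071$. In the second, substitute $v=1-\pi/(2t)$ and
put $c=0.34$. Lemma~\ref{lem:scalar}(ii) gives
$|\cos t|/t\le\min\{v,c,2-3v\}$, so the integral is at most
\[
\frac{24}{\pi r}\int_0^{2/3}\min\{v,c\}^2\min\{v,c,2-3v\}\dd v
=\frac{24}{\pi r}\Bigl(\frac23c^3-\frac{11}{12}c^4\Bigr)<\frac{0.107}r .
\qedhere
\]
\end{proof}

\begin{lemma}[High frequencies]\label{lem:high}
We have $\int_{3\pi/2}^\infty|\varphi_X(t)|\dd t/t\le0.035/r$.
\end{lemma}

\begin{proof}
Put $y_i=b_it$ and $u_i=y_1^2+\cdots+y_i^2$, with $u_0=0$. Replace the factors
$\cos y_i$ by $e^{-y_i^2/2}$ one at a time, starting with $i=1$. By
Lemma~\ref{lem:scalar}(iii),
\[
\Bigl|e^{-u_n/2}-\prod_i\cos y_i\Bigr|
\le\frac15\sum_iy_i^2\int_{u_{i-1}}^{u_i}\frac{e^{-u/2}}2\dd u
\le\frac{\sum_iy_i^4}{5u_n}.
\]
The last step is Chebyshev's integral inequality on $[0,u_n]$: the step
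function with values $y_i^2$ is nondecreasing and $e^{-u/2}$ decreases. By
\eqref{eq:W}, $|\varphi_W(t)|\le12/(5rt^2)$. Now \eqref{eq:arch} bounds the
integral by
\[
\frac{12}{5r}\cdot\frac2\pi\int_{3\pi/2}^\infty\frac{\dd t}{t^3}
=\frac{16}{15\pi^3r}<\frac{0.035}r .\qedhere
\]
\end{proof}

\subsection{Completion of the comparison}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By Lemmas~\ref{lem:reduction}--\ref{lem:small}, it suffices to prove
\eqref{eq:goal} for $r\ge1/8$. Set
\begin{equation}\label{eq:GammaL}
\begin{aligned}
\Gamma(r)&=\int_0^\infty g(t)\frac{\dd t}t=\frac{0.55}A-\frac{0.4}B,\\
L(r)&=\frac{0.035}r+\mathbf 1_{\{r>2/9\}}\min\Bigl\{0.071,\frac{0.107}r\Bigr\}.
\end{aligned}
\end{equation}
Let $T=\pi/2$ if $r\ge1$, and $T=\pi/\sqrt2$ if $r<1$. By
Lemma~\ref{lem:middle}, $\varphi_X^+$ vanishes on $(\pi/2,T)$, and it vanishes
on all of $[\pi/2,3\pi/2]$ when $r\le2/9$. Lemmas~\ref{lem:middle}
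and~\ref{lem:high} therefore give
\[
\int_{\pi/2}^\infty\varphi_X^+(t)\,t^{-1-s}\dd t\le T^{-s}L(r).
\]
Under the probability measure $g(t)\dd t/(\Gamma(r)t)$, the mean of $h$ is
\[
\frac{1.1A^{-2}-0.8B^{-2}}{1.1A^{-1}-0.8B^{-1}}\le\frac1A+\frac1B .
\]
This is less than $2$ for all $r$, and less than $1$ for $r\ge1$. In both cases
it is less than $T^2/2$. Jensen's inequality for $(2h)^{-s/2}$ gives
$\int_0^\infty g(t)t^{-1-s}\dd t\ge T^{-s}\Gamma(r)$. By \eqref{eq:fourier} and
Lemma~\ref{lem:gain},
\[
\E|X|^s-\E|\sqrt\alpha\,G|^s\ge C_sT^{-s}\bigl(\Gamma(r)-L(r)\bigr).
\]
The right-hand side is positive by Lemma~\ref{lem:final}.
\end{proof}

\section{Failure below the threshold for \texorpdfstring{$k\ge3$}{k>=3}}
\label{sec:failure}

From order three on, the Rademacher part of $Y_k$ may contain many equal
coefficients. Their characteristic function has peaks at the multiples of a
fixed frequency. We show that these peaks reverse the inequality.

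Fix $k\ge3$ and $2k<p<2k+1$, and put $\nu=2k+1-p\in(0,1)$. Let $d=1$ if $k$ is
odd and $d=2$ if $k$ is even. Then $k-d$ is a positive even integer.

\subsection{A negative oscillatory integral}

For $y=(y_0,\ldots,y_{k-1})\in[0,\infty)^k$, $\omega\ge0$, and an integer
$M\ge1$, define
\[
H_y(t)=\sum_m\frac1{\lambda_m^2}\prod_{i=0}^{k-1}
\frac{\cos(\sqrt{y_i}\,t)}{\lambda_m^2-y_it^2},
\qquad
J_M(y,\omega)=\int_0^\infty t^\nu e^{-\omega t^2/2}H_y(t)\cos^Mt\dd t .
\]
The singularities of the factors are removable. Let $y^*$ consist of $k-d$
zeros followed by $d$ ones.

\begin{lemma}\label{lem:negative}
There is an $M$ such that $J_M<0$ in a neighbourhood of $(y^*,0)$.
\end{lemma}

\begin{proof}
By \eqref{eq:factor}, $f(u)=\cos u/(\lambda_m^2-u^2)$ satisfies
$|f|\le1/\lambda_m$. Since $u^2f(u)=\lambda_m^2f(u)-\cos u$, also
$|f(u)|\le(\lambda_m+1)/u^2$. Hence $H_y(t)$ is jointly continuous, and
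$|H_y(t)|\le C\min\{1,t^{-2}\}$ uniformly over $y_{k-1}\ge1/2$. Thus $J_M$ is
continuous at $(y^*,0)$, and it suffices to find $M$ with $J_M(y^*,0)<0$.

On $[-\pi/2,\pi/2]$, the functions $\sqrt{M/(2\pi)}\cos^Mu$ form an approximate
identity of mass at most one. The function $t^\nu H_{y^*}(t)$ is continuous,
vanishes at zero, and is $O(t^{\nu-2})$. Since $\nu<1$, dominated convergence
shows that, as $M\to\infty$ through odd integers,
\begin{equation}\label{eq:lattice}
\sqrt{\frac M{2\pi}}\,J_M(y^*,0)\longrightarrow
\sum_{j\ge1}(-1)^j(j\pi)^\nu H_{y^*}(j\pi).
\end{equation}

Put $\zeta_i=\sum_m\lambda_m^{-2i}>0$. A finite geometric expansion and
\eqref{eq:classical} give
\[
\Theta_\ell(t):=\sum_m\frac1{\lambda_m^{2\ell}(\lambda_m^2-t^2)}
=\frac{\tan t}{2t^{2\ell+1}}-\sum_{i=1}^\ell\frac{\zeta_{\ell+1-i}}{t^{2i}} .
\]
If $d=1$, then $H_{y^*}(t)=\Theta_k(t)\cos t$. Since $\Theta_k(j\pi)<0$, every
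term in \eqref{eq:lattice} is negative. If $d=2$, then
$H_{y^*}(t)=\Theta_{k-1}'(t)\cos^2t/(2t)$. At $t=j\pi$ this equals
\[
\frac1{4t^{2k}}+\sum_{i=1}^{k-1}\frac{i\,\zeta_{k-i}}{t^{2i+2}} .
\]
The series in \eqref{eq:lattice} is then alternating, with a negative first
term and strictly decreasing absolute values. Its sum is again negative.
\end{proof}

\subsection{Replacing the Gaussian part by one sign}

\begin{proposition}\label{prop:failure}
There is a finite Rademacher sum $S$ with $\E|S|^p>\E|Y_k(S)|^p$.
\end{proposition}

\begin{proof}
Take $M$ from Lemma~\ref{lem:negative}. Choose $0<y_1<\cdots<y_{k-1}$ with
$y_{k-d}=1$ such that $y(0)=(0,y_1,\ldots,y_{k-1})$ is close enough to $y^*$
for $J_M$ to be negative near $(y(0),0)$. The vector consisting of
$y_1,\ldots,y_{k-1}$ and $M$ further ones is $(k-1)$-lower, because its only
repeated value occupies the even-numbered block $k-d$.

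Let $P_\rho(u)$ be the Taylor polynomial of degree $k$ of
$e^{\rho u}\prod_{i=1}^{k-1}(1+y_iu)$, and let $c(\rho)$ be its coefficient of
$u^k$. For $\rho>0$ we have $c(\rho)>0$, and
\begin{equation}\label{eq:P}
\partial_\rho P_\rho(u)=uP_\rho(u)-c(\rho)u^{k+1}.
\end{equation}
At $\rho=0$, the real monic polynomial $z^kP_\rho(-1/z)$ has the simple roots
$0,y_1,\ldots,y_{k-1}$. For small $\rho$ it follows that
$P_\rho(u)=\prod_{i=0}^{k-1}(1+y_i(\rho)u)$, with $y(\rho)$ real and
continuous. The product of the entries is $c(\rho)$, so $y_0(\rho)>0$ for small
$\rho>0$. Expanding $\log P_\rho$ to order $k$ gives
\[
q_1(y(\rho))=q_1(y(0))+\rho,\qquad q_j(y(\rho))=q_j(y(0))\quad(2\le j\le k).
\]

Let $R$ be a sum of $M$ further independent signs. For small $\eta>0$, set
\[
X_\rho=R+S_{y(\rho)}+\sqrt{\eta-\rho}\,G,\qquad0\le\rho\le\eta .
\]
Then $S=X_\eta$ is a finite Rademacher sum, and $X_0$ has the law of $Y_k(S)$
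by the uniqueness in Theorem~\ref{thm:envelope}. For real $z$,
\[
\E e^{zX_\rho}=e^{(\eta-\rho)z^2/2}\cosh^Mz\,\prod_mP_\rho(z^2/\lambda_m^2).
\]
Using \eqref{eq:P} and $\sum_m\lambda_m^{-2}=1/2$, we obtain
\[
\partial_\rho\E e^{zX_\rho}
=-c(\rho)z^{2k+2}e^{(\eta-\rho)z^2/2}\cosh^Mz\,
\sum_m\frac1{\lambda_m^2}\prod_{i=0}^{k-1}
\frac{\cosh(\sqrt{y_i(\rho)}\,z)}{\lambda_m^2+y_i(\rho)z^2}.
\]
Integrate over $[0,\eta]$. Both sides are entire in $z$ by \eqref{eq:factor},
so the identity extends to the imaginary axis. Formula \eqref{eq:fourier} and
Fubini's theorem give
\[
\E|Y_k(S)|^p-\E|S|^p=C_p\int_0^\eta c(\rho)\,J_M(y(\rho),\eta-\rho)\dd\rho .
\]
This is negative for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Theorem~\ref{thm:envelope} gives \eqref{eq:range} for $p\ge2k+1$. Let
$2k<p<2k+1$. For $k=1$, \eqref{eq:range} is Haagerup's inequality. For $k=2$ it
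is Proposition~\ref{prop:two}, or an equality if $S$ has at most one nonzero
coefficient. For $k\ge3$ it fails by Proposition~\ref{prop:failure}. Whenever
the inequality holds for all $S$, it is sharp by \eqref{eq:limit}.
\end{proof}

\section{Concluding perspective}

The Schur comparison and the fixed-fourth-moment principle are the cases
$k=1,2$ of one fact, the positivity of $w_k$. Through this kernel, Rademacher
expectations inherit the extremal theory of power sums at every order. Below
the convexity threshold the answer depends on the shape of the extremal law.
The laws $Y_1$ and $Y_2$ have no repeated Rademacher coefficient, and they
remain extremal. For $k\ge3$ a repeated coefficient is possible, and it makes
the threshold $2k+1$ exact. We do not determine the correct upper envelope for
$k\ge3$ and $2k<p<2k+1$.

\appendix
\section{Elementary estimates}

\begin{lemma}\label{lem:scalar}
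Let $\psi(y)=e^{y^2/2}\cos y$.
\begin{enumerate}
\item[(i)] For $0\le y\le\pi/2$, we have $0\le\psi(y)\le1$ and
\[
1-\psi(y)\le\frac{y^4}{12}e^{0.28y^2},\qquad
\cos y\le(1+0.4y^2)e^{-0.9y^2}.
\]
\item[(ii)] For $\pi/2\le y\le3\pi/2$,
\[
|\cos y|\le\min\bigl\{y-\tfrac\pi2,\ \tfrac{3\pi}2-y,\ 0.34y,\ 0.13y^2\bigr\}.
\]
\item[(iii)] For all real $y$, we have
$|e^{-y^2/2}-\cos y|\le\frac15y^2(1-e^{-y^2/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The series of $\log\cos$ gives $\cos y\le e^{-y^2/2-y^4/12}$, so
$\psi\le1$. Together with $\log(1+0.4y^2)\ge0.4y^2-0.08y^4$, this also gives the
last inequality. Next, for $y^2\le8$,
\[
\varphi_V(y)\le1-\frac{y^2}{10}+\frac{y^4}{280}
\le1-\frac{y^2}{10}+\frac{y^4}{200}-\frac{y^6}{6000}\le e^{-y^2/10}.
\]
Since $\E e^\tau=2$ and $0.4y^2\le1$ on $[0,\pi/2]$, identity \eqref{eq:psi} and
Jensen's inequality give
\[
\frac{12(1-\psi(y))}{y^4}=\E\bigl[\varphi_V(\sqrt\tau\,y)e^{\tau y^2/2}\bigr]
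\le\E e^{0.4\tau y^2}\le2^{0.4y^2}\le e^{0.28y^2}.
\]

(ii) On this interval $|\cos y|$ is concave. Its tangents at the endpoints give
the first two bounds. Its tangent at $2.8$ gives
$|\cos y|\le0.335y+0.005\le0.34y$. Its tangent at $2.5$ gives
$|\cos y|\le0.6y-0.695$, which is at most $0.13y^2$ because
$0.6^2<4\cdot0.13\cdot0.695$.

(iii) Put $z=y^2$. For $z\ge6$, use $1+e^{-3}<\frac65(1-e^{-3})$. For $z\le6$
we have $\cos y\le e^{-z/2}$, so the claim is
$e^{z/2}(\cos y+z/5)\ge1+z/5$. Here
\[
\cos y+\frac z5\ge1-\frac{3z}{10}+\frac{z^2}{24}-\frac{z^3}{720}
\ge1-\frac{3z}{10}+\frac{z^2}{30}>0,
\]
and
\[
\Bigl(1+\frac z2+\frac{z^2}8+\frac{z^3}{48}\Bigr)
\Bigl(1-\frac{3z}{10}+\frac{z^2}{30}\Bigr)
=1+\frac z5+\frac{z^2(12-3z^2+z^3)}{1440}.
\]
The last term is nonnegative, since $z^3-3z^2\ge-4$ for $z\ge0$.
\end{proof}

\begin{lemma}\label{lem:final}
The functions in \eqref{eq:GammaL} satisfy $\Gamma(r)>L(r)$ for $r\ge1/8$.
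\end{lemma}

\begin{proof}
We have $AB=r^2+2.23r+1.1676$ and $AB\,\Gamma(r)=0.15r+0.4285$. Expanding and
rounding down gives
\[
rAB\,\bigl(\Gamma(r)-L(r)\bigr)\ge
\begin{cases}
0.35r-0.041,&1/8\le r\le2/9,\\
0.267r-0.044r^2-0.071r^3-0.041,&2/9\le r\le3/2,\\
0.008r^2+0.111r-0.166,&r\ge3/2 .
\end{cases}
\]
The first and third expressions are increasing and positive at their left
endpoints. The second is concave and exceeds $0.01$ at both endpoints.
\end{proof}

\end{document}
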